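# On exact bandwidth conditions for pointwise strong consistency of density estimates over classes of kernels

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $X,X_1,X_2,\dots$ are independent random vectors in $R^m$ with a common density $f$, and write $C(f)$ for the set of points at which $f$ is continuous. We study the estimate

$$f_n(x)=\lambda_n^{-1}\sum_{i=1}^nK\big((x-X_i)/h_n\big),\qquad \lambda_n=nh_n^m. \tag{1}$$

Throughout, a *kernel* is a Borel function $K$ such that

$$K\text{ is a bounded probability density},\qquad \|u\|^mK(u)\to0\ \text{ as }\|u\|\to\infty, \tag{2}$$

and the bandwidths are nonrandom numbers with

$$h_n>0,\qquad h_n\to0,\qquad \lambda_n\to\infty. \tag{3}$$

Given $\{h_n\}$, we call $K$ *consistent* if $f_n(x)\to f(x)$ almost surely for every density $f$ and every $x\in C(f)$. We put $K^*(u)=\sup_{\|v\|\ge\|u\|}K(v)$.

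Conditions (2) and (3) give convergence in probability (Parzen [7], Cacoullos [2]). Van Ryzin [11, Theorem 1] obtained consistency from the assumption that, for some $\alpha>0$,

$$g(t)=\int\{K(e^tu)-K(u)\}^2du=O(t^\alpha)\quad\text{as }t\downarrow0, \tag{4}$$

together with a Lipschitz condition on the tails of $K$ and the conditions

$$\frac{h_n}{h_{n+1}}\to1,\qquad \sum\frac1{n\lambda_n}<\infty,\qquad \sum\frac1{\lambda_n}\Big|\frac{h_n}{h_{n+1}}-1\Big|^{\min(\alpha/2,1)}<\infty. \tag{5}$$

Later results are of two kinds. Devroye and Wagner [5] need no smoothness of $K$. For integrable $K^*$ they obtain almost sure convergence at almost every $x$ when $\sum e^{-\epsilon\lambda_n}<\infty$ for all $\epsilon>0$, and so when $\lambda_n/\log n\to\infty$. Devroye and Penrod [4], extending Deheuvels [3], show that $\lambda_n/\log\log n\to\infty$ suffices for Riemann integrable kernels of compact support, and is necessary under a monotonicity assumption. Dony and Einmahl [6] give rates at a fixed point under entropy conditions on the kernel. The papers [4] and [6] also cover random bandwidths, which we do not consider. See [12] for a survey.

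We determine how the bandwidth condition depends on the roughness allowed in the kernel. Let $\lambda_k^*=\min\{\lambda_n:2^k\le n<2^{k+1}\}$. We show that no kernel is consistent unless

$$\sum_k\exp(-\epsilon\lambda_k^*)<\infty\quad\text{for every }\epsilon>0. \tag{A}$$

Rough kernels meet a second obstruction, which depends on the number and spacing of the distinct bandwidths. Theorem 1 gives a sufficient condition that accounts for both. It contains Van Ryzin's theorem and shows that his tail Lipschitz condition is superfluous. Theorem 2 gives converses. Theorem 3 gives necessary and sufficient conditions on an *arbitrary* sequence satisfying (3). It covers, among other classes, all kernels, and all kernels satisfying (4) for some $\alpha>0$.

The conditions become explicit (Theorem 4) when there are constants $0<a_1\le a_2$ with

$$a_1\le n\log(h_n/h_{n+1})\le a_2\quad\text{for all large }n. \tag{R}$$

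Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to reach a value at most 1. Under (R) the results are as follows.

| Class of kernels | Every member is consistent if and only if |
|---|---|
| (4) for some $\alpha>1$ | (A) holds |
| (4) with $\alpha=1$ | (A) holds and $\lambda_n/\log^*n\to\infty$ |
| (4) with a given $\alpha\in(0,1)$ | $\lambda_n/\log\log n\to\infty$ |
| all kernels | $\liminf\lambda_n/\log n>0$ |

In every row, sufficiency holds without (R). The first three conditions coincide when $\lambda_n$ is nondecreasing, but they differ in general, even under (R). Other moduli of continuity give exact thresholds between $\log\log n$ and $\log n$. The last row shows that Riemann integrability cannot be dropped from the theorem of [4].

Condition (A) has the form of Prokhorov's criterion for the strong law [8]. The functional used below adapts the majorizing measures of Fernique and Talagrand (see [10]). The idea that many well separated operators force almost sure divergence for some bounded function is familiar from Bourgain [1].

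**2. A sufficient condition for strong consistency.** The letters $C,c$ denote positive constants which may change from line to line.

DEFINITION. A *modulus* is a continuous, strictly increasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. For $\alpha>0$, the class $\mathcal K(\omega,\alpha)$ consists of the kernels with $g(t)=O(\omega(t)^\alpha)$ on $(0,1]$. When $\omega(t)=t$ this is the class (4), which we denote by $\mathcal K_\alpha$.

A *group* is a nonempty set of indices of the form
$$Q=\{n:2^k\le n<2^{k+1},\ h\le h_n<eh\},$$
where $k$ and $\log h$ are integers. With it we associate $\lambda=2^kh^m$ and the set $S=\{\log(h_n/h):n\in Q\}\subset[0,1)$. Then

$$\lambda\le\lambda_n\le2e^m\lambda\qquad(n\in Q). \tag{6}$$

Let $S_n$ be the set $S$ of the group containing $n$. Its cardinality satisfies $|S_n|\le n$.

Fix a modulus and put $\ell(u)=\omega^{-1}(e^{-u})$. For a probability measure $\mu$ on the line let $H_\mu(s,u)=-\log\mu[s-\ell(u),s+\ell(u)]$. For finite nonempty $S\subset[0,1)$, $\theta\ge0$ and $U\ge1$ define

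$$\Gamma_{\theta,U}(S)=\inf_\mu\max_{s\in S}\int_U^\infty\{H_\mu(s,u)-\theta u\}^+\frac{du}{u^2}. \tag{7}$$

This is nonincreasing in $U$. Our second bandwidth condition is

$$\lim_{U\to\infty}\limsup_{n\to\infty}\ \Gamma_{\theta,U}(S_n)/\lambda_n=0. \tag{B$_\theta$}$$

The uniform distribution on $S$ shows that

$$\Gamma_{\theta,U}(S)\le U^{-1}\log|S|. \tag{8}$$

If $q>1$ and $u_j=Uq^j$, monotonicity of $H_\mu$ in $u$ gives

$$\frac{q-1}q\sum_{j\ge1}\frac{\{H_\mu(s,u_j)-q\theta u_j\}^+}{u_j}\le\int_U^\infty\{H_\mu(s,u)-\theta u\}^+\frac{du}{u^2}\le(q-1)\sum_{j\ge1}\frac{\{H_\mu(s,u_j)-\theta u_j/q\}^+}{u_j}. \tag{9}$$

We begin with a maximal inequality. Write $[s]_\delta=\delta\lfloor s/\delta\rfloor$.

LEMMA 1. *Let $\phi_s$, $0\le s<1$, be Borel functions with values in $[0,1]$. Suppose that, for an integer $N$ and some $\Lambda\ge1$,*

$$NE\{\phi_s(X)-\phi_t(X)\}^2\le\Lambda\,\omega(|s-t|)^\alpha\quad\text{for all }s,t. \tag{10}$$

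*Put $Z_n(s)=\sum_{i\le n}\{\phi_s(X_i)-E\phi_s(X)\}$ and, for a finite nonempty $S\subset[0,1)$,*
$$D(\delta)=\max_{s\in S}\max_{n\le N}|Z_n(s)-Z_n([s]_\delta)|.$$

(a) *If $0\le\theta<\alpha$, there are $C,U_0$, depending only on $\alpha$ and $\theta$, such that for $U\ge U_0$*
$$P\{D(\ell(U))>C(\Gamma_{\theta,U}(S)+\Lambda/U)\}\le e^{-\Lambda}.$$

(b) *If $\omega(t)=t$ and $\alpha=1$, there are absolute constants $C,U_0$ such that for integers $U\ge U_0$*
$$P\{D(2^{-U})>C(1+\log^*|S|+\Lambda/U)\}\le e^{-\Lambda}.$$

PROOF. Consider functions with $|\psi|\le F\le1$ and $NEF(X)^2\le V$, and let $a>0$. Let $M$ count the $i\le N$ with $F(X_i)>a$, so that $\nu=EM\le V/a^2$. Then

$$\max_{n\le N}\Big|\sum_{i\le n}\{\psi(X_i)-E\psi(X)\}\Big|\le M+\nu+W, \tag{11}$$

where $W$ is the left side computed for $\psi1_{\{F\le a\}}$. For $y\ge0$ and $z\ge1$,

$$P(W>ay)\le2e^{V/a^2-y},\qquad P(M>y)\le z^{-y}(e^{\nu z}-1). \tag{12}$$

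The first bound follows from Doob's inequality and $e^v\le1+v+v^2$ for $|v|\le1$. The second follows by summing $P(M=r)\le z^{r-y}\nu^r/r!$ over $r>y$.

(a) Choose $q>1$ and $\eta>0$ with $\alpha/q=q\theta+4\eta$. Choose $\mu$ attaining (7) to within $1/U$. Put $u_j=Uq^j$, $\ell_j=\ell(u_j)$ and $s_j=[s]_{\ell_j}$. By (10), $\sum_jE\{\phi_{s_j}(X)-\phi_s(X)\}^2<\infty$. Hence $Z_n(s_j)\to Z_n(s)$ almost surely, and it suffices to sum bounds for the links $Z_n(s_j)-Z_n(s_{j-1})$, $j\ge1$.

For $t\in\ell_j\mathbb Z$ let $H_j(t)=-\log\mu[t-\ell_j,t+2\ell_j)$. Then $\sum_te^{-H_j(t)}=3$ and $H_j(s_j)\le H_\mu(s,u_j)$. Put $\rho_j=\{H_j(s_j)-q\theta u_j\}^+$.

Since $|s_j-s_{j-1}|\le\ell_{j-1}$, we may use (11) and (12) with
$$\psi=\phi_{s_j}-\phi_{s_{j-1}},\quad F=|\psi|,\quad V=\Lambda e^{-(q\theta+4\eta)u_j},\quad a=1/z=e^{-\eta u_j}.$$
Here $V/a^2\le\Lambda$ and $\nu z\le\Lambda e^{-(q\theta+\eta)u_j}$. Using $e^v-1\le ve^v$ and $\Lambda\le e^\Lambda$, we get
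$$P\Big\{M>\frac{\rho_j+3\Lambda}{\eta u_j}\Big\}+P\{W>a(\rho_j+\alpha u_j+2\Lambda)\}\le3\exp\{-H_j(s_j)-\eta u_j-\Lambda\}.$$

Each value of $s_j$ is compatible with at most two values of $s_{j-1}$. The union of these events over all links therefore has probability at most $18e^{-\Lambda}\sum_je^{-\eta u_j}$, which is at most $e^{-\Lambda}$ for large $U$. Outside the union, (11) bounds the $j$th link by $C(\rho_j+\Lambda)/u_j$. Summing over $j$ and using the first inequality in (9) proves (a).

(b) Let $T_0=U\ge128$ and $T_{j+1}=\lfloor2^{T_j/8}\rfloor$. Then $T_{j+1}\ge16T_j$ and $T_{j+2}\ge e^{T_j}$. The least $J\ge1$ with $2^{T_J}\ge|S|$ thus satisfies $J\le1+2\log^*|S|$. Put $s_j=[s]_{2^{-T_j}}$ for $j<J$, and $s_J=s$.

Fix $j<J$, write $L=2^{-T_j}$ and $T=T_{j+1}$, and fix a value $t$ of $s_j$. The values $v$ of $s_{j+1}$ which follow $t$ lie in $[t,t+L)$ and number at most $2^T$. Let $F=\max_v|\phi_v-\phi_t|$.

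We bound $F$ by the Rademacher–Menshov argument. List $t$ and the points $v$ in increasing order. Each $\phi_v-\phi_t$ is a sum of increments over dyadic blocks of this list, with at most one block of each of $T+1$ sizes. Blocks of one size span intervals of total length at most $L$. The Cauchy–Schwarz inequality and (10) give
$$NEF(X)^2\le(T+1)^2\Lambda L\le4\Lambda L^{3/4}=V.$$

Apply (12) with this $F$, with $\psi=\phi_v-\phi_t$, and with $a=1/z=L^{1/4}$. Since $\nu z\le4\Lambda$ and $V/a^2\le\Lambda$,
$$P\{M>8+30\Lambda/T_j\}\le L^2e^{-\Lambda},\qquad P\{W>2a(T+\Lambda)\}\le2e^{-2T-\Lambda}.$$
The variable $M$ depends on the link only through $t$, which has at most $1/L$ values. There are at most $2^T$ pairs $(t,v)$. So the union of these events over all $j<J$ has probability at most $e^{-\Lambda}\sum_j(2^{-T_j}+2e^{-T_{j+1}})\le e^{-\Lambda}$.

Outside the union, (11) bounds the link by $C(1+\Lambda/T_j)$, because $aT\le1$. The sum over $j<J$ is at most $C(J+\Lambda/U)$. ∎

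THEOREM 1. *Let $K\in\mathcal K(\omega,\alpha)$, and assume* (3) *and* (A). *Then $K$ is consistent if either*

(i) (B$_\theta$) *holds for some $\theta\in[0,\alpha)$, or*

(ii) *$\omega(t)=t$, $\alpha=1$ and $\lambda_n/\log^*n\to\infty$.*

PROOF. Fix $x\in C(f)$, and put $G=\{y:f(y)\le f(x)+1\}$ and $\kappa=\sup K$. As $h\to0$,

$$h^{-m}\int_GK\Big(\frac{x-y}h\Big)f(y)\,dy\to f(x),\qquad h^{-m}\int_{G^c}K^*\Big(\frac{x-y}h\Big)f(y)\,dy\to0. \tag{13}$$

The first relation is dominated convergence. The second holds because $G$ contains a ball about $x$ and $\|u\|^mK^*(u)\to0$.

Consider a group $Q$ with $k$ large. Put $N=2^{k+1}$ and
$$\phi_s(y)=\kappa^{-1}K\Big(\frac{x-y}{he^s}\Big)1_G(y),\qquad Y=\kappa^{-1}\sum_{i\le N}K^*\Big(\frac{x-X_i}{eh}\Big)1_{G^c}(X_i).$$
A change of variables shows that (10) holds and $NE\phi_s(X)^2\le\Lambda$, where $\Lambda=C_0\lambda$ and $C_0\ge1$ does not depend on $Q$. For $n\in Q$ and $s=\log(h_n/h)$, (6) and (13) give
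$$|f_n(x)-f(x)|\le\kappa\lambda^{-1}\{|Z_n(s)|+Y\}+o(1),$$
where the last term is nonrandom.

Let $0<\epsilon<1$. Under (i) or (ii) we can fix $U$ so that the corresponding threshold in Lemma 1 is below $\epsilon\lambda$ for all groups with $k$ large. Thus $P\{D(\delta)>\epsilon\lambda\}\le e^{-\lambda}$ for a fixed $\delta>0$.

At each of the finitely many points $t\in\delta\mathbb Z\cap[0,1)$, the first bound in (12), with $\psi=F=\phi_t$ and $a=2C_0/\epsilon$, gives
$$P\{\max_{n\le N}|Z_n(t)|>\epsilon\lambda\}\le2\exp(-\epsilon^2\lambda/4C_0).$$
Finally, $EY=o(\lambda)$ by (13), and $Ee^Y\le e^{2EY}$ because the summands lie in $[0,1]$. Hence $P(Y>\epsilon\lambda)\le e^{-\epsilon\lambda/2}$ for large $k$. Altogether, for large $k$,
$$P\{\max_{n\in Q}|f_n(x)-f(x)|>(3\kappa+1)\epsilon\}\le Ce^{-c\lambda}.$$

For fixed $k$, the values of $\lambda$ are distinct terms of a geometric progression with ratio $e^m$. By (6), the $r$th smallest is at least $r\lambda_k^*/(2e^m)$. So (A) makes these probabilities summable over all groups, and the Borel–Cantelli lemma applies. ∎

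REMARKS. (1) If $\omega(t)=t$, Lebesgue measure on $[0,1]$ gives $H_\mu(s,u)\le u$, so (B$_1$) always holds. Thus (A) alone suffices for $K\in\mathcal K_\alpha$ with $\alpha>1$.

(2) Theorem 1 contains Van Ryzin's theorem. Assume (5) and put $\Delta_n=\log(h_n/h_{n+1})$. The differences $|\lambda_{n+1}^{-1}-\lambda_n^{-1}|\le C(|\Delta_n|+1/n)/\lambda_n$ are summable, and so are the averages of $1/\lambda_n$ over dyadic blocks. Therefore $\sum1/\lambda_k^*<\infty$, which implies (A). This settles $\alpha>1$.

Let $\alpha\le1$ and $0<\delta\le1$. Start at an index of a group and stop when $\log h_n$ has first moved by at least $\delta$. This stretch contributes at least $c\delta^{\alpha/2}/\lambda$ to the convergent series $\sum|\Delta_n|^{\alpha/2}/\lambda_n$. Hence a $\delta$-separated subset of $S$ has at most $C\lambda\delta^{-\alpha/2}$ points. Mix the uniform distributions on maximal $e^{-j}$-separated subsets of $S$, with weights $1/\{j(j+1)\}$, $j\ge1$. This gives $H_\mu(s,u)\le\log(C\lambda)+\alpha u/2+2\log(u+2)$. So $\Gamma_{3\alpha/4,U}(S_n)=O(\log\lambda_n)$, and (i) holds.

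(3) Continuity at $x$ was used only for (13). If $K^*$ is integrable and $x$ is a Lebesgue point of $f$, then $h^{-m}\int K^*((x-y)/h)|f(y)-f(x)|\,dy\to0$ (apply [9, Chapter I, Theorem 1.25] to $|f-f(x)|-f(x)$). This implies (13), since $f\le(1+f(x))|f-f(x)|$ on $G^c$. For such kernels, Theorem 1 therefore holds at almost every $x$ for every density.

**3. Converse results.** We first show that a set with a large value of (7) carries a tree with much branching.

Fix $\beta>0$, $q>1$ and a positive integer $L$ with $q^L/(q^L-1)\le q$. Put $u_j=Uq^j$, and let $d_j$ be the power of 2 in $(\ell(u_j)/2,\ell(u_j)]$. For $a=1,\dots,L$ we form a tree with root $S$. Its generation $l\ge1$ consists of the half-open dyadic intervals of length $d_{a+(l-1)L}$ which meet $S$, and parenthood is given by inclusion. Write $v_l=u_{a+(l-1)L}$.

A node containing just one point of $S$ has *rank* 0. For any other node $I$ of generation $l-1$, list its children $I_1,I_2,\dots$ in order of nonincreasing rank and put

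$$R(I)=\max_i\Big\{R(I_i)+\Big\lfloor\frac{\log i}{\beta v_l}\Big\rfloor\Big\}. \tag{14}$$

This variant of the Horton–Strahler number is well defined because $d_j\to0$. Let $R_a(S)$ be the rank of the root.

LEMMA 2. *Let $\theta=q^4\beta$. There are $C,U_1$, depending only on $\beta,q,L$, such that $\Gamma_{\theta,U}(S)\le C\max_aR_a(S)$ for $U\ge U_1$.*

PROOF. In tree $a$, give the root mass 1 and divide the mass of each node among its children in proportion to $i^{-q}$. The $i$th child receives at least the fraction $i^{-q}/\zeta(q)$. This defines a probability $\mu_a$ on $S$. Let $\mu=L^{-1}\sum_a\mu_a$.

Suppose that the path to $s$ in tree $a$ passes through children numbered $i_1,i_2,\dots$, and put $r_l=\lfloor\log i_l/(\beta v_l)\rfloor$. By (14), $\sum_lr_l\le R_a(S)$. Since $\sum_{p\le l}v_p\le qv_l$ and $v_l\ge Uq^l$, we have for large $U$ and all $l$
$$H_\mu(s,v_l)\le\log L+l\log\zeta(q)+q\beta\sum_{p\le l}(r_p+1)v_p\le q^3\beta v_l+q\beta\sum_{p\le l}r_pv_p.$$
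Consequently
$$\sum_l\frac{\{H_\mu(s,v_l)-\theta v_l/q\}^+}{v_l}\le q\beta\sum_pr_p\sum_{l\ge p}\frac{v_p}{v_l}\le q^2\beta R_a(S).$$
Sum over $a$ and use the second inequality in (9). ∎

THEOREM 2. *Assume* (3). *Let $f$ be a density and $x\in C(f)$ a point with $f(x)>0$. Then $\limsup f_n(x)>f(x)$ almost surely*

(a) *for every kernel, if* (A) *fails;*

(b) *for some $K\in\mathcal K(\omega,\alpha)$, if $0<\alpha\le1$ and* (B$_\theta$) *fails for some $\theta>\alpha$;*

(c) *for some $K\in\mathcal K_1$, if* (R) *holds and $\liminf\lambda_n/\log^*n<\infty$.*

*The kernels in* (b) *and* (c) *can be taken radial and of compact support, and that in* (b) *uniform on an open set.*

PROOF. (a) Let the series in (A) diverge for $\epsilon$, and let $n_k\in[2^k,2^{k+1})$ attain $\lambda_k^*$. Put $\xi_i=K((x-X_i)/h_{n_k})$ and $\sigma^2=\int K^2$. By (13), applied to $K$ and to $K^2/\sigma^2$,
$$n_kE\xi_1\sim f(x)\lambda_k^*,\qquad n_k\operatorname{Var}\xi_1\sim\sigma^2f(x)\lambda_k^*.$$
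Choose $\rho>0$ with $2\rho^2\sigma^2f(x)=\epsilon$. Then choose an integer $p$ and a number $w$ with $1<w<(1-2^{1-p})(1+\rho\sigma^2)$. Let $E_k$ be the event that the sum of the $\xi_i$ over $n_{k-p}<i\le n_k$ is at least $wf(x)\lambda_k^*$.

For large $k$, the product of the factors $1+\rho(\xi_i-E\xi_i)$ over these $i$ is the density of a probability $P'$ with respect to $P$. Its second moment is at most $\exp(n_k\rho^2\operatorname{Var}\xi_1)\le\exp(\epsilon\lambda_k^*)$. Under $P'$ the summands are independent with mean $E\xi_1+\rho\operatorname{Var}\xi_1$, and their sum has variance $O(\lambda_k^*)$. As $n_{k-p}/n_k\le2^{1-p}$, Chebyshev's inequality gives $P'(E_k)\to1$.

By the Cauchy–Schwarz inequality, $P(E_k)\ge P'(E_k)^2\exp(-\epsilon\lambda_k^*)$. So $\sum P(E_k)$ diverges along some residue class modulo $p$. Along that class the events are independent, and infinitely many occur almost surely. Since $K\ge0$, we get $\limsup f_n(x)\ge wf(x)$.

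*Preliminaries for* (b) *and* (c). Let $b$ be a Borel function with values in $[0,1]$, vanishing off $(0,4)$, with $\int b>0$. Let $K$ be the density proportional to $b(\log\|u\|)$. In polar coordinates we see that $g(t)$ is at most a constant multiple of $\int\{b(v+t)-b(v)\}^2dv$. Moreover, if $\tau_i=\log(\|x-X_i\|/h)$ and $h_n=he^s$, then

$$f_n(x)\ge\frac{c_m}{\lambda_n\int b}\sum_{i\le n}b(\tau_i-s), \tag{15}$$

where $c_m>0$ depends only on $m$.

Given $n_0$ and $h$, call $\tau_i$ a *target* if $i\le n_0$ and $\tau_i\in[2,3]$. Suppose $h\to0$ and $\lambda=n_0h^m\to\infty$. Then, with probability tending to one,

$$\text{there are at least }c_0\lambda\text{ targets, and any two differ by more than }3\lambda^{-3}, \tag{16}$$

where $c_0>0$ depends only on $m$ and $f(x)$. Indeed, the number of targets is binomial with mean asymptotic to a positive multiple of $f(x)\lambda$. Also, $\tau_i$ has density $O(h^m)$ on $[2,3]$, so the expected number of close pairs is $O(1/\lambda)$.

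(b) Choose $\alpha<\gamma<\beta<\theta$ and put $q=(\theta/\beta)^{1/4}$. There is an $\epsilon>0$ such that, for every $U$, infinitely many groups have $\Gamma_{\theta,U}(S)>2\epsilon\lambda$. We take $U$ large and fixed, and consider only these groups.

Cut $[0,1)$ into $\lceil\lambda^3\rceil$ equal intervals. Averaging measures in (7) shows that $\Gamma_{\theta,U}(S)$ exceeds the largest value for the resulting pieces of $S$ by at most $\log\lceil\lambda^3\rceil$. For large $k$, some piece $S'$ therefore has $\Gamma_{\theta,U}(S')>\epsilon\lambda$, and its diameter is at most $\lambda^{-3}$. By Lemma 2, one of the trees of $S'$ has rank at least $c_1\lambda$, where $c_1\in(0,c_0]$ does not depend on $U$.

*A random set.* For $j\ge1$ and integers $z$ with $1\le zd_j\le3$, mark the pair $(j,z)$ with probability $p_j=e^{-\gamma u_j}$. The marks are independent of one another and of the sample. Let $O\subset(0,4)$ be the union of the intervals $((z-1)d_j,(z+1)d_j)$ over the marked pairs.

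Call the marking *good* if, for each $j$, at most $12\cdot2^jp_j/d_j$ pairs $(j,z)$ are marked. By Markov's inequality this has probability at least $3/4$. For a good marking, the Lebesgue measure of $O$ satisfies

$$|O|\le24\sum_j2^jp_j, \tag{17}$$

and for $0<t\le1$,

$$|O\,\triangle\,(O-t)|\le48\sum_j2^jp_j\min\{1,t/\ell(u_j)\}\le48\,\omega(t)^\alpha\sum_j2^je^{-(\gamma-\alpha)u_j}. \tag{18}$$

The last step uses $\min\{1,t/\ell(u)\}\le\min\{1,\omega(t)e^u\}\le\omega(t)^\alpha e^{\alpha u}$, which follows from concavity and $\alpha\le1$.

*Catching the targets.* Take $n_0=2^k$ and condition on a sample satisfying (16). Say that a node $I=[yd_j,(y+1)d_j)$ *catches* the target $\tau$ if the pair $(j,\lfloor\tau/d_j\rfloor-y)$ is marked. In that case $\tau-s\in O$ for every $s\in I$.

In a generation with at least three nodes, different pairs $(\tau,I)$ refer to different marks. To see this, note that such a generation has $d_j\le\operatorname{diam}S'\le\lambda^{-3}$. If $(\tau,I)$ and $(\tau',I')$ refer to the same mark, then $|\tau-\tau'|\le2d_j+\operatorname{diam}S'\le3\lambda^{-3}$. So $\tau=\tau'$, and then $I=I'$.

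Now descend from the root. At a node of generation $l-1$, take $i$ attaining the maximum in (14), and put $r=\lfloor\log i/(\beta v_l)\rfloor$. Select the next $r$ unused targets, or all that remain if there are fewer. Move to the first of $I_1,\dots,I_i$ which catches all the selected targets. The descent fails if there is no such child.

Failure is impossible when $r=0$. When $r\ge1$ we have $i\ge e^{\beta v_lr}\ge3$, and the marks involved are distinct and have not been examined earlier. The conditional probability of failure at this step is thus at most
$$(1-e^{-\gamma v_lr})^i\le\exp\{-e^{(\beta-\gamma)v_l}\}.$$
For large $U$ these bounds sum over $l$ to at most $1/4$.

Each step lowers the rank by at most $r$. A successful descent therefore reaches a single point $s\in S'$ such that $\tau-s\in O$ for at least $c_1\lambda$ targets.

*Choice of the kernel.* We have shown that, for infinitely many groups, such a point $s$ exists with joint probability at least $1/2$. Hence, with probability at least $1/2$, such points exist for infinitely many groups. By Fubini's theorem there is a good marking for which this happens with positive probability over the sample.

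Fix that marking and take $b=1_O$. The set $O$ is open and nonempty, and $K\in\mathcal K(\omega,\alpha)$ by (18). By (6) and (15),
$$\limsup f_n(x)\ge\frac{c_mc_1}{2e^m|O|}$$
with positive probability. The bound (17) tends to zero as $U\to\infty$, so the right side exceeds $f(x)$ if $U$ was chosen large enough. Since $K$ is bounded and $\lambda_n\to\infty$, the left side is a tail variable. The zero-one law finishes (b).

(c) Let $\chi(v)=-\log\{2\operatorname{dist}(v,\mathbb Z)\}$. Then $\int_0^1\chi=1$ and
$$\int_0^1\{\chi(v+t)-\chi(v)\}^2dv\le C\int_0^\infty\log^2(1+t/y)\,dy\le Ct\qquad(t>0).$$
Take $U\ge\max(3,4/a_1)$ and define
$$L_1=1/U,\qquad L_{j+1}=\tfrac12L_je^{-1/L_j},\qquad b_j(v)=\min\{1,L_j\chi(v/L_j)\},\qquad b=1_{(0,4)}\sup_jb_j.$$
By scaling, $\int_0^4b_j\le5L_j$ and $\int_0^4\{b_j(v+t)-b_j(v)\}^2dv\le CL_jt$. Summing over $j$ gives $\int b\le10/U$ and $\int\{b(v+t)-b(v)\}^2dv\le Ct$. The corresponding kernel thus lies in $\mathcal K_1$.

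We have $b_j=1$ within distance $L_{j+1}$ of $L_j\mathbb Z$. So, for any $\tau$, every closed interval of length $2L_j$ contains a closed interval of length $2L_{j+1}$ on which $b_j(\tau-\cdot)=1$. Apply this successively to any $r$ targets, starting from $[-2L_1,0]$. We obtain a subinterval of length $2L_{r+1}$ on which $b(\tau-\cdot)=1$ for all $r$ of them.

Take $h=h_{n_0}$ with $n_0$ large. By (R), the numbers $\log(h_n/h)$, $n_0\le n\le2n_0$, descend from 0 to $-a_1/2$ or below, in steps of at most $a_2/n_0$. One of them lies in our subinterval provided $2L_{r+1}\ge a_2/n_0$. Since $1/L_{j+1}\le\exp\exp(1/L_j)$, this holds for all $r\le\frac13\log^*n_0$ when $n_0$ is large.

Let $n_0$ run through a subsequence on which $\lambda_{n_0}=O(\log^*n_0)$. By (16), with probability tending to one we can take $r\ge c\lambda_{n_0}$, where $c$ does not depend on $U$. Also $\lambda_n\le2\lambda_{n_0}$ for $n_0\le n\le2n_0$. So (15) gives $\limsup f_n(x)\ge c\,c_mU/20$ almost surely, and it remains to take $U$ large. ∎

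**4. Necessary and sufficient conditions for classes of kernels.** We first make no regularity assumption on the bandwidths.

THEOREM 3. *Let $\{h_n\}$ be any sequence satisfying* (3).

(a) *Let $\omega$ be a modulus and $0\le\alpha_0<1$. Every kernel in $\bigcup_{\alpha>\alpha_0}\mathcal K(\omega,\alpha)$ is consistent if and only if* (A) *holds and* (B$_\theta$) *holds for every $\theta>\alpha_0$.*

(b) *Every kernel is consistent if and only if* (A) *holds and $\log|S_n|=O(\lambda_n)$.*

(c) *Let $K$ belong to $\mathcal K_\alpha$ for some $\alpha>1$, or be an almost everywhere continuous kernel with $K^*$ integrable. Then $K$ is consistent if and only if* (A) *holds.*

PROOF. Lipschitz kernels of compact support have $g(t)=O(t^2)$, and $t\le\omega(t)$, so the class in (a) is nonempty. Theorem 2(a) therefore shows that (A) is necessary in all three parts.

(a) For sufficiency apply Theorem 1 with $\alpha_0<\theta<\alpha$. For necessity apply Theorem 2(b) with $\alpha_0<\alpha<\min(\theta,1)$.

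(b) Dilation is continuous in $L_2$, so for any kernel $g$ is bounded on $[0,1]$ and tends to 0 at 0. Take its least nondecreasing concave majorant, add $t$, and normalize. This gives a modulus with $K\in\mathcal K(\omega,1)$. If $\log|S_n|=O(\lambda_n)$, then (8) gives (B$_0$), and Theorem 1 applies.

Conversely, suppose $\log|S_{n_j}|\ge j^2\lambda_{n_j}$ along a sequence $n_j\to\infty$. Let $\delta_j$ be one third of the smallest gap in $S_{n_j}$, and define the modulus
$$\omega(t)=\tfrac12t+\tfrac12\sum_{j\ge1}2^{-j}\min(1,t/\delta_j).$$
Then $\omega(\delta_j)\ge e^{-2j}$, so $\ell(u)\le\delta_j$ for $u\ge2j$. For any $\mu$, some $s\in S_{n_j}$ has $\mu[s-\delta_j,s+\delta_j]\le1/|S_{n_j}|$. Hence, when $2j\ge U$,
$$\Gamma_{2,U}(S_{n_j})\ge\int_{2j}^{4j}(j^2\lambda_{n_j}-2u)\frac{du}{u^2}\ge\frac{j\lambda_{n_j}}4-2.$$
So (B$_2$) fails, and Theorem 2(b) applies with $\alpha=1$.

(c) The first case is Remark (1) of Section 2. The second reduces to it by the usual approximation from both sides. Put $\bar K(u)=\int_0^1K^*(e^{-s}u)\,ds\ge K(u)$. This function is continuous off the origin, and by Minkowski's inequality it is a multiple of a kernel in $\mathcal K_2$.

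Let $F$ be either $K$ or $\bar K-K$. The functions
$$F_r(u)=\min\big[\inf_v\{F(v)+r\|u-v\|\},\ (r-\|u\|)^+\big],\qquad r=1,2,\dots,$$
are nonnegative Lipschitz minorants of $F$ with compact support, and they increase to $F$ almost everywhere. By the first case, the sum (1) formed with $F_r$ or with $\bar K$ converges almost surely to $f(x)$ times the integral of that function. Letting $r\to\infty$ with $F=K$ gives $\liminf f_n(x)\ge f(x)$. Doing so with $F=\bar K-K$ gives $\limsup f_n(x)\le f(x)$. ∎

For a modulus $\omega$ put

$$\Psi(n)=\int_{1/n}^1\frac{dt}{t\log(e/\omega(t))}. \tag{19}$$

Since $\omega(t)\ge t$, we have $\Psi(n)\ge\log(1+\log n)$, with equality when $\omega(t)=t$.

THEOREM 4. *Assume* (3) *and* (R).

(a) *For $0<\alpha<1$, every kernel in $\mathcal K(\omega,\alpha)$ is consistent if and only if $\lambda_n/\Psi(n)\to\infty$.*

(b) *Every kernel in $\mathcal K_1$ is consistent if and only if* (A) *holds and $\lambda_n/\log^*n\to\infty$.*

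(c) *Every kernel is consistent if and only if $\liminf\lambda_n/\log n>0$.*

*In each part, sufficiency holds without* (R).

PROOF. Part (b) is contained in Theorems 1 and 2. The conditions in (a) and (c) imply $\lambda_n/\log\log n\to\infty$, and hence (A). Sufficiency in (c) then follows from Theorem 3(b) and $|S_n|\le n$.

For (a), Fubini's theorem gives
$$J_U(n):=\int_U^\infty\min\Big\{\log\frac1{\ell(u)},\log n\Big\}\frac{du}{u^2}=\int_{1/n}^1\frac{dt}{t\max\{U,\log(1/\omega(t))\}},$$
so that

$$\Psi(n)-\log(1/\ell(U))\le J_U(n)\le2\Psi(n). \tag{20}$$

Let $\mu$ be the average of Lebesgue measure on $[0,1]$ and the uniform distribution on $S_n$. It yields $\Gamma_{0,U}(S_n)\le\log2+J_U(n)$. Thus $\lambda_n/\Psi(n)\to\infty$ implies (B$_0$), and Theorem 1 proves sufficiency.

For necessity we use (R). When $n$ is large, $\log h_\nu$ varies by at most $a_2$ as $\nu$ runs over the dyadic block containing $n$. That block therefore consists of at most $a_2+2$ groups. Taking the largest, we find $n'$ in the block such that $\lambda_{n'}\le C\lambda_n$ and $S_{n'}$ has at least $cn$ points, mutually at least $c/n$ apart. Necessity in (c) now follows from Theorem 3(b).

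For (a), fix $\theta\in(\alpha,1)$. A real number lies in at most $1+2n\ell(u)/c$ of the intervals $[s-\ell(u),s+\ell(u)]$, $s\in S_{n'}$. For any $\mu$, their average measure is therefore at most $C\max\{\ell(u),1/n\}$. By Jensen's inequality, the average of $H_\mu(s,u)$ over $S_{n'}$ is at least $\min\{\log(1/\ell(u)),\log n\}-C$.

Integrate over $U\le u\le\log n$, noting that the remaining part of $J_U(n)$ is at most 1. With (20) this gives, for large $n$,
$$\Gamma_{\theta,U}(S_{n'})\ge J_U(n)-\theta\log\log n-C\ge(1-\theta)\Psi(n)-C_U.$$
Hence, with $C$ independent of $U$,
$$\limsup_n\Psi(n)/\lambda_n\le C\limsup_n\Gamma_{\theta,U}(S_n)/\lambda_n.$$
If every kernel in $\mathcal K(\omega,\alpha)$ is consistent, then (B$_\theta$) holds by Theorem 2(b). Letting $U\to\infty$ finishes the proof. ∎

REMARKS. (1) If $\omega(t)$ is of the order of $\exp\{-(\log(1/t))^\rho\}$ near 0, with $0<\rho<1$, then $\Psi(n)$ is of the order of $(\log n)^{1-\rho}$. If $\omega(t)$ is of the order of $1/\log(1/t)$, then $\Psi(n)\sim\log n/\log\log n$.

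(2) The first three rows of the table in Section 1 are distinct. For an increasing sequence of positive integers $n_r$ put
$$\lambda_n=\min_{r\ge1}\ r\max(n/n_r,n_r/n)^{1/2}.$$
Then $\lambda_n\to\infty$, and $\log\lambda_n$ is a Lipschitz function of $\log n$ with constant $1/2$. So (3) and (R) hold. The series in (A) is at most $C_\epsilon\sum_re^{-\epsilon r}$, while $\lambda_{n_r}\le r$.

If $\log^*n_r\ge r$, the condition of the first row holds and that of the second fails. If $n_r=\lceil\exp e^r\rceil$, then $\lambda_n\ge\log\log n-1$ for large $n$, so the second holds, and the third fails along $n_r$.

(3) Since (B$_1$) always holds for $\omega(t)=t$, the first of these examples shows that Theorem 1(i) does not extend to $\theta=\alpha$. For a single class $\mathcal K(\omega,\alpha)$ with $\alpha\le1$, and bandwidths violating (R), our results do not give a necessary and sufficient condition at this boundary.
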